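\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\di}{\,\mathrm d}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Kinks and reflected Brownian motion]{The Neumann condition at kinks and the non-uniqueness of reflected Brownian motion in Lipschitz domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pal and Tewodrose extracted from the graph Laplacian a generalized normal vector at the kinks of a manifold, and proposed the corresponding pointwise Neumann condition. We prove that on a bounded Lipschitz domain with a tangent cone at every boundary point, this condition determines a single diffusion, the one generated by the Neumann Laplacian. We then show that the tangent cones cannot be dispensed with. In every dimension $d\ge3$ we build a bounded Lipschitz domain, smooth outside a closed set of zero surface measure, in which normally reflected Brownian motion is not unique in law, even among processes that are pushed only at smooth boundary points. In particular, pathwise uniqueness fails for the Skorokhod equation in Lipschitz domains.
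\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A graph Laplacian is built from sample points with no mention of a boundary, and yet it selects a boundary condition. On a smooth domain this condition can be read in two ways: from the limit of the energies, or from the blow-up of the operator at boundary points \cite{BQWZ}. Both readings give the Neumann Laplacian. The first one extends to Lipschitz domains \cite{GTS}, and the second one was recently extended to manifolds with kinks by Pal and Tewodrose \cite{PT}. The purpose of this paper is to decide whether they still describe the same object.

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded connected Lipschitz domain. Following \cite{PT}, a point $x\in\partial\Omega$ is called LCDD (Lipschitz and continuously directionally differentiable) if the Lipschitz function describing $\partial\Omega$ has all its one-sided directional derivatives at $x$. The sets $(\Omega-x)/r$ then converge to a cone $T_x\Omega$, and the generalized normal vector is
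\[
v(x):=\int_{T_x\Omega\cap\mathbb S^{d-1}}\theta\di\sigma(\theta),\qquad \nu(x):=\frac{v(x)}{|v(x)|},
\]
where $\sigma$ is the $(d-1)$-dimensional Hausdorff measure. If $\partial\Omega$ is differentiable at $x$, then $\nu(x)$ is the inner unit normal. For smooth $f$, the Gaussian operator
\[
L_tf(x):=t^{-d/2-1}\int_\Omega e^{-|x-y|^2/t}(f(x)-f(y))\di y
\]
converges to a multiple of $\Delta f(x)$ at interior points, while $\sqrt t\,L_tf(x)$ converges to a multiple of $\partial_{v(x)}f(x)$ at LCDD points \cite{PT}. This led Pal and Tewodrose to propose
\begin{equation}\label{eq:neumann}
\partial_{v(x)}f(x)=0\qquad\text{for all }x\in\partial\Omega
\end{equation}
as the Neumann condition in the presence of kinks.

One cannot compare \eqref{eq:neumann} with the variational Neumann Laplacian $\Delta_N$ by restricting $\Delta$ to the smooth functions which satisfy it. Indeed, on a convex planar domain with a dense set of corners, the gradient of such a function vanishes at each corner, so the function is constant on the boundary. We therefore follow Stroock and Varadhan \cite{SV} and ask whether the interior operator and the boundary operator together determine a diffusion.

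\begin{definition}\label{def:sol}
A \emph{normally reflected Brownian motion} in $\Omega$ is a continuous adapted process $X$ with values in $\bar\Omega$, on some filtered probability space, such that
\begin{equation}\label{eq:sk}
X_t=X_0+W_t+\int_0^t\nu(X_s)\di\ell_s .
\end{equation}
Here $W$ is a Brownian motion for the filtration, and $\ell$ is continuous, adapted and nondecreasing, with $\ell_0=0$ and with $\mathrm d\ell$ carried by the times at which $X$ is at an LCDD point of $\partial\Omega$.
\end{definition}

Equation \eqref{eq:sk} is the Skorokhod equation. By It\^o's formula, it makes $f(X_t)-\frac12\int_0^t\Delta f(X_s)\di s-\int_0^t\partial_\nu f(X_s)\di\ell_s$ a martingale for every smooth $f$. The diffusion generated by $\frac12\Delta_N$ is always a solution \cite{BH1,BH2,FT}. Our first main result says that in the class of domains considered in \cite{PT} there is no other.

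\begin{theorem}\label{th:1}
Assume that every point of $\partial\Omega$ is LCDD. Then, for any starting point in $\bar\Omega$, every normally reflected Brownian motion in $\Omega$ has the law of the diffusion generated by $\frac12\Delta_N$.
\end{theorem}

The Lipschitz constant is arbitrary, no convexity is assumed, and the kinks may be dense.

By Rademacher's theorem, almost every boundary point of a Lipschitz domain is LCDD. It is thus tempting to believe that the hypothesis of Theorem \ref{th:1} is superfluous. Our second main result shows that it is not.

\begin{theorem}\label{th:2}
Let $d\ge3$. There exist a bounded Lipschitz domain $\Omega\subset\R^d$ and a compact set $E\subset\partial\Omega$ with $\sigma(E)=0$ such that:
\begin{enumerate}
\item $\partial\Omega\setminus E$ is a $\cC^\infty$ hypersurface;
\item from every point of $\bar\Omega$ start two normally reflected Brownian motions with different laws, both satisfying $\int_0^\infty 1_E(X_t)\di\ell_t=0$ almost surely.
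\end{enumerate}
\end{theorem}

By the Yamada--Watanabe argument, pathwise uniqueness fails as well. Both processes are pushed only at smooth points and along the classical normal, so no definition of a normal vector on $E$ can restore uniqueness. In terms of graph Laplacians, the pointwise limits recalled above determine $\Delta_N$ on LCDD domains, but not on all Lipschitz domains.

We deduce Theorem \ref{th:2} from our third main result, according to which normal reflection can imitate oblique reflection. Set $Z:=\B_2^{d-1}\times(-2,2)$ and fix a bounded smooth domain $\Omega_0$ with $\Omega_0\cap Z=\{x_d>0\}\cap Z$. For a function $\gamma$ compactly supported in the unit ball $\B^{d-1}$ with $|\gamma|\le1$, let $\Omega_\gamma$ be obtained from $\Omega_0$ by replacing $\{x_d>0\}\cap Z$ with $\{x_d>\gamma(x')\}\cap Z$.

\begin{theorem}\label{th:3}
Let $d\ge3$, $a\in\cC_c^\infty(\B^{d-1};\R^{d-1})$ and $\eps\in(0,1)$, and fix an initial law on $\Omega_0\setminus Z$. For $\iota\in\{0,1\}$, let $Y^\iota$ be the Brownian motion in $\Omega_0$ reflected along $(\iota a,1)$ on $\partial\Omega_0\cap Z$ and along $\nu$ elsewhere. Then there is a Lipschitz function $\gamma$, smooth outside a compact Lebesgue null set $E'$, such that:
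\begin{enumerate}
\item $|\gamma|\le\eps$, and the Lipschitz constant of $\gamma$ is bounded in terms of $\|a\|_\infty$ only;
\item $\Omega_\gamma$ carries two normally reflected Brownian motions $X^0,X^1$, with the given initial law, whose boundary processes do not charge the graph of $\gamma$ over $E'$;
\item the laws of $X^\iota$ and $Y^\iota$ are within Prokhorov distance $\eps$, for $\iota=0,1$.
\end{enumerate}
\end{theorem}

Let us compare these results with earlier work. Uniqueness for the Skorokhod equation is classical in smooth domains \cite{SV}, in convex domains \cite{Tanaka}, and under a uniform exterior ball condition \cite{LS,Saisho}. Pathwise uniqueness was obtained in planar domains with Lipschitz constant less than one by Bass, Burdzy and Chen \cite{BBC}, and in $\cC^{1,\alpha}$ domains with $\alpha>1/2$ by Bass and Burdzy \cite{BB}. The closest work is that of Bass \cite{Bass}, revisited in \cite{BBC}, which addresses uniqueness in law in Lipschitz domains under additional requirements on $\ell$. We neither use these results nor examine those requirements. Theorem \ref{th:2} shows that for $d\ge3$ it is not enough to ask that $\ell$ live on the smooth part of the boundary. The paper \cite{BBC} also contains three-dimensional counterexamples. To our knowledge they rely on a set-valued notion of normal direction, which plays no role here.

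The proof of Theorem \ref{th:3} rests on a periodic surface with the following property: a tangential drift of size at most $B$, applied on horizontal faces only, produces an effective drift larger than $B$. The drift on a horizontal face can then be traded for a small copy of this surface, and the trade can be repeated forever without increasing the drift or the Lipschitz constant. Iterated homogenization was used to disprove uniqueness by Nadirashvili \cite{Nad} and Safonov \cite{Saf}, for diffusions with measurable coefficients. The idea of iterating a second-order gain that exists only for $d\ge3$ goes back to Wolff \cite{Wolff}. In the proof of Theorem \ref{th:1}, we gain integrability from positivity in the spirit of \cite{FS,DPR}, and we localize by Baire's theorem.

We point out that Theorem \ref{th:1} is proved for the flat models of manifolds with kinks. We do not treat curved metrics.

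\section{Lipschitz domains}\label{sec:prelim}

We write $x=(x',x_d)$, and $\B^d_r(x)$ for the open ball of center $x$ and radius $r$. The center is omitted when it is the origin, and the radius when it is $1$. A \emph{chart} is an open set in which, after a rigid motion, $\Omega$ is the strict epigraph of an $M$-Lipschitz function $\gamma$.

\subsection{Tangent cones}
A boundary point $x$ in a chart is LCDD if and only if
\begin{equation}\label{eq:hadamard}
\gamma(x'+y)-\gamma(x')-\gamma'(x';y)=o(|y|)
\end{equation}
for a positively homogeneous $M$-Lipschitz function $\gamma'(x';\cdot)$. This follows from the Arzel\`a--Ascoli theorem, which also shows that \eqref{eq:hadamard} is equivalent to the convergence of $(\Omega-x)/r$, hence independent of the chart. The cone $T_x\Omega$ is the epigraph of $\gamma'(x';\cdot)$. Up to a dimensional constant, $v(x)=\int_{T_x\Omega}ye^{-|y|^2}\di y$. The last coordinate of this integral is $\frac12\int e^{-|y'|^2-\gamma'(x';y')^2}\di y'$, so that
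\begin{equation}\label{eq:nud}
\nu_d(x)\ge c(d,M)>0 .
\end{equation}

\subsection{Weak Neumann solutions}
For an open set $O\subset\R^d$, we call $h$ a \emph{weak Neumann solution in $O$} if $h\in H^1(\Omega\cap O')$ for all $O'\Subset O$ and $\int_\Omega\nabla h\cdot\nabla\phi=0$ for all $\phi\in\cC_c^\infty(O)$. In a chart, flattening the boundary and reflecting evenly turns $h$ into a solution of a uniformly elliptic equation in divergence form. We use the following classical facts.

\begin{enumerate}
\item[(F1)] (Jerison--Kenig \cite{JK}.) Let $w\in H^1(\Omega)$ satisfy $\int_\Omega\nabla w\cdot\nabla z=\int_\Omega fz+\int_{\partial\Omega}gz\di\sigma$ for all $z\in H^1(\Omega)$, where $f\in L^\infty(\Omega)$ and $g\in L^2(\partial\Omega)$. In a chart, the translates $w_t:=w(\cdot+te_d)$ satisfy $\partial_\nu w_t\to-g$ in $L^2_{loc}(\partial\Omega)$ as $t\downarrow0$. (One reduces to $f=0$ by subtracting a $\cC^1$ Newtonian potential.)

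\item[(F2)] (Harnack, H\"older and interior gradient estimates \cite[Chapters 2 and 8]{GT}.) There are $\alpha\in(0,1)$ and $c,C>0$, depending on $d,M$ only, with the following property. If $x\in\partial\Omega$ and $h\ge0$ is a weak Neumann solution in a ball $\B^d_r(x)$ contained in a chart, then $h$ is continuous up to $\partial\Omega$, and
\[
|\nabla h(x+se_d)|\le C\,h(x)\,s^{\alpha-1}r^{-\alpha}\qquad\text{for }0<s<cr .
\]

\item[(F3)] (Removability of polar sets and Riesz decomposition \cite{HKM,LSW}.) Let $O$ be open in a chart, and let $E\subset\partial\Omega\cap O$ be relatively closed with $\mathcal H^{d-2}(E)<\infty$. If $h\ge0$ is a weak Neumann solution in $O\setminus E$, then $h\in W^{1,1}(\Omega\cap O')$ for $O'\Subset O$, and there is a Radon measure $m\ge0$ on $E$ such that $\int_\Omega\nabla h\cdot\nabla\phi=\int\phi\di m$ for $\phi\in\cC_c^\infty(O)$. If $m=0$, then $h$ is a weak Neumann solution in $O$.

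\item[(F4)] (\cite{BH1,BH2,FT}.) The semigroup $e^{t\Delta_N/2}$ is Feller on $\bar\Omega$ and has a positive kernel. The associated diffusion solves \eqref{eq:sk} from every starting point, and its boundary process does not charge $\sigma$-null sets.
\end{enumerate}

\subsection{Singular integrals}
We also need the boundedness of singular integrals on Lipschitz graphs \cite{CMM}, in the following form.

\begin{enumerate}
\item[(F5)] Let $\hat\gamma$ be $(M+1)$-Lipschitz and $G$ be $1$-Lipschitz on $\R^{d-1}$. For $t>0$, put $x=(x',\hat\gamma(x')-t)$ and $y=(y',\hat\gamma(y'))$. Then the kernels
\[
\frac{x-y}{|x-y|^d}\qquad\text{and}\qquad\frac{G(x')-G(y')}{|x-y|^d}
\]
define operators on $L^p(\R^{d-1})$, $1<p<\infty$, with norms at most $C(d,M,p)$.
\end{enumerate}
Indeed, $|x-y|$ is comparable to $t+|x'-y'|$, and these kernels differ from the usual truncated kernels by at most $Ct(t+|x'-y'|)^{-d}$. Note that their gradients in $y'$ are bounded by $C(t+|x'-y'|)^{-d}$.

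\section{Uniqueness on LCDD domains}\label{sec:unique}

This section is devoted to Theorem \ref{th:1}, and every point of $\partial\Omega$ is assumed to be LCDD. The heart of the matter is a regularity result for the occupation measures of a solution.

\begin{theorem}\label{th:reg}
Let $O$ be an open subset of a chart. Let $h\in L^1(\Omega\cap O)$ be nonnegative and $\mu$ be a finite nonnegative measure on $\partial\Omega\cap O$, such that
\begin{equation}\label{eq:bar}
\int_\Omega h\,\Delta\phi+\int_{\partial\Omega}\partial_\nu\phi\di\mu=0\qquad\text{for all }\phi\in\cC_c^\infty(O).
\end{equation}
Then $h$ is a weak Neumann solution in $O$, and $\mu=h\sigma$. In particular, $\mu$ has a locally bounded density.
\end{theorem}

We say that a point of $\partial\Omega\cap O$ is \emph{regular} if $\mu$ has a density in $L^2(\sigma)$ near it. The other points form a relatively closed set $E$, whose projection to $\R^{d-1}$ is denoted by $E'$. The proof has three steps.

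\textit{Step 1.} The conclusion holds near regular points.

\textit{Step 2.} The domain cannot be uniformly close to a half-space along a portion of $E$.

\textit{Step 3.} The same is true for any other cone. Baire's theorem then gives $E=\emptyset$.

\subsection{Regular points}
Equation \eqref{eq:bar} means that $\Delta(h1_\Omega)=\dv(\nu\mu)$ in $O$. Let $\mathcal E$ be the fundamental solution of $\Delta$. For any open $O_1\subset O$, the function $h1_\Omega-\sum_i\partial_i\mathcal E*(\nu_i1_{O_1}\mu)$ is harmonic in $O_1$. Hence, on compact subsets of $O_1$,
\begin{equation}\label{eq:hbound}
h(x)\le C+C\int_{O_1}|x-y|^{1-d}\di\mu(y).
\end{equation}

\begin{lemma}\label{lem:regular}
The function $h$ is a weak Neumann solution in $O\setminus E$, and $\mu=h\sigma$ there.
\end{lemma}

\begin{proof}
In $\Omega\cap O$ the function $h$ is harmonic. Let $O_1$ be an open set in which $\mu$ has an $L^2$ density. By the trace theorem, $\nu1_{O_1}\mu\in H^{-1}(\R^d)$, so that $h1_\Omega\in L^2_{loc}(O_1)$. For $\psi\in\cC_c^\infty(O_1)$, the linear form
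\[
\Xi(w):=\int_\Omega h\,(2\nabla\psi\cdot\nabla w+w\Delta\psi)+\int w\,\partial_\nu\psi\di\mu
\]
is therefore bounded on $H^1(\Omega)$, and $\Xi(1)=0$ by \eqref{eq:bar}. Thus $\Xi(w)=\int_\Omega\nabla z\cdot\nabla w$ for some $z\in H^1(\Omega)$.

Take $f\in\cC_c^\infty(\Omega)$ and $g\in L^2(\partial\Omega)$ with $\int f+\int g\di\sigma=0$, and let $w$ be as in (F1). We test \eqref{eq:bar} with $\psi w_t$ and let $t\downarrow0$, which gives
\[
\int_\Omega\psi hf+\int\psi g\di\mu=\Xi(w)=\int_\Omega zf+\int zg\di\sigma .
\]
After adding a constant to $z$, we get $\psi h=z$ and $\psi\mu=z\sigma$. Finally, $\Xi(w)=0$ if $w$ is supported in the interior of $\{\psi=1\}$, so $h$ is a weak Neumann solution there.
\end{proof}

\subsection{Flat portions}
Let $\mathcal K$ be the set of positively homogeneous $M$-Lipschitz functions on $\R^{d-1}$. It is compact for the uniform distance on the unit sphere. For $\Gamma\in\mathcal K$, we say that $E$ has a \emph{$(\Gamma,\eps)$-portion} if, after a translation, $0\in E$ and for some $r>0$,
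\begin{equation}\label{eq:portion}
|\gamma(z+y)-\gamma(z)-\Gamma(y)|\le\eps|y|\qquad\text{for all }z\in E',\ |z|\le r,\ |y|\le2r .
\end{equation}
We may decrease $r$ at will. At the points of $E$ concerned by \eqref{eq:portion}, the tangent cone and the epigraph of $\Gamma$ differ on $\mathbb S^{d-1}$ by a set of measure at most $C\eps$. If $\nu_\Gamma$ is the unit generalized normal of this epigraph at its vertex, then at those points
\begin{equation}\label{eq:nuclose}
|\nu-\nu_\Gamma|\le C(d,M)\,\eps .
\end{equation}

\begin{proposition}\label{prop:flat}
There is $\eps=\eps(d,M)>0$ such that $E$ has no $(\Gamma,\eps)$-portion with $\Gamma$ linear.
\end{proposition}

\begin{proof}
Assume \eqref{eq:portion} and set $N:=(-\nabla\Gamma,1)$. Let $\tau$ be the projection of $\nu_d\mu$ to $\R^{d-1}$. By Lemma \ref{lem:regular}, outside $E'$ we have $\tau=h_0\di x'$ with $h_0(x'):=h(x',\gamma(x'))$. We show that $\tau$ is in $L^2$ near $0$. By \eqref{eq:nud}, this contradicts $0\in E$.

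\textbf{Step 1.} Away from $E$, the normal may be far from $N/|N|$. We remove this difficulty by moving the boundary. Set
\[
\hat\gamma(x'):=\min_{z\in E',\,|z|\le r}\big\{\gamma(z)+\Gamma(x'-z)+2\eps|x'-z|\big\},\qquad\delta(x'):=\operatorname{dist}(x',E').
\]
Then $\hat\gamma-\Gamma$ is $2\eps$-Lipschitz, and $\eps\delta\le\hat\gamma-\gamma\le3\eps\delta$ on $\B^{d-1}_{r/2}$. We claim that there is a Borel field $V$ with $|V-N|\le C(d,M)\eps^\alpha$ such that, for smooth $\phi$ supported near $0$,
\begin{equation}\label{eq:bar2}
\int_{\{x_d>\hat\gamma\}}h\,\Delta\phi+\int V(x')\cdot\nabla\phi(x',\hat\gamma(x'))\di\tau(x')=0 .
\end{equation}

For $x'\notin E'$ put $\hat h(x'):=h(x',\hat\gamma(x'))$ and $J(x'):=\int_{\gamma(x')}^{\hat\gamma(x')}\nabla'h\di x_d$. By (F2), applied in a ball of radius $\delta(x')$,
\begin{equation}\label{eq:layer}
|\hat h-h_0|+|J|\le2\int_\gamma^{\hat\gamma}|\nabla h|\di x_d\le C\eps^\alpha h_0 .
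\end{equation}
Let $\Sigma:=\{\gamma<x_d<\hat\gamma\}$ and $\hat\phi(x):=\phi(x',\hat\gamma(x'))$. We apply the divergence theorem to $h\nabla\phi$ in $\Sigma$, and we test the equation of $h$ with the Lipschitz function $(\phi-\hat\phi)1_\Sigma$. This gives
\begin{gather*}
\int_\Sigma h\Delta\phi+\int_{\partial\Omega\setminus E}\partial_\nu\phi\di\mu
=\int_{\R^{d-1}\setminus E'}\hat h\,(-\nabla\hat\gamma,1)\cdot\nabla\phi(x',\hat\gamma)\di x'-\int_\Sigma\nabla h\cdot\nabla\phi,\\
\int_\Sigma\nabla h\cdot\nabla\phi=\int_\Sigma\nabla h\cdot\nabla\hat\phi=\int_{\R^{d-1}\setminus E'}(J,J\cdot\nabla\hat\gamma)\cdot\nabla\phi(x',\hat\gamma)\di x'.
\end{gather*}
To justify both identities near $E$, insert a $\rho^{-1}$-Lipschitz cutoff of $x'$ which equals $0$ on $\{\delta\le\rho\}$ and $1$ on $\{\delta\ge2\rho\}$. By (F2), the terms containing its gradient are at most $C\int_{\{\rho\le\delta\le2\rho\}}h_0$. This tends to $0$ with $\rho$ because $\tau$ is finite. The other terms converge by \eqref{eq:layer} and dominated convergence. Thus \eqref{eq:bar2} holds with
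\[
V:=\frac{\nu}{\nu_d}\ \text{ on }E',\qquad V:=\frac{\hat h\,(-\nabla\hat\gamma,1)-(J,J\cdot\nabla\hat\gamma)}{h_0}\ \text{ outside }E',
\]
where we take $V:=N$ if $h_0=0$. The bound on $V-N$ follows from \eqref{eq:nuclose} and \eqref{eq:layer}.

\textbf{Step 2.} Let $D\subset\B^{d-1}_{1/2}$ be a small ball centered at $0$. Let $\psi\ge0$ be a smooth cutoff equal to $1$ near the origin of $\R^d$, with small support projecting into $D$. Put $\tau^\psi:=\psi(y',\hat\gamma(y'))\tau$ and, for $0<t<1$,
\[
\tau_t(x'):=\int\frac{t\di\tau^\psi(y')}{(t+|x'-y'|)^d},\qquad
\mathcal R(x'):=1+\int_D|x'-y'|^{\frac32-d}\di\tau(y').
\]
We claim that for $1<p<\infty$,
\begin{equation}\label{eq:absorb}
\|\tau_t\|_{L^p}\le C(d,M,p)\,\eps^\alpha\|\tau_t\|_{L^p}+C\|\mathcal R\|_{L^p(\B^{d-1})},
\end{equation}
where the last constant does not depend on $t$.

Write $u:=h1_{\{x_d>\hat\gamma\}}$, and view $\tau$ as a measure on the graph of $\hat\gamma$. By \eqref{eq:bar2},
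\[
\Delta(\psi u)=\dv(\psi V\tau+2u\nabla\psi)-(V\cdot\nabla\psi)\tau-u\Delta\psi .
\]
We convolve with $\mathcal E$ and evaluate at $x=(x',\hat\gamma(x')-t)$, near which $\psi u$ vanishes. On bounded sets, $|\mathcal E|$ and the convolution of $|\cdot|^{1-d}$ with itself are at most $C|\cdot|^{3/2-d}$. Using \eqref{eq:hbound}, we obtain for $|x'|\le1$ that
\[
\left|\int\frac{(x-y)\cdot V(y')}{|x-y|^d}\di\tau^\psi(y')\right|\le C\mathcal R(x'),\qquad y=(y',\hat\gamma(y')).
\]
With $G:=(\hat\gamma-\Gamma)/(2\eps)$, the numerator is
\[
(x-y)\cdot V=-t+2\eps\,(G(x')-G(y'))+(x-y)\cdot(V-N).
\]
The first term contributes at least $c(d,M)\tau_t(x')$ in absolute value. In the other two terms, we replace the measures $\tau^\psi$ and $(V-N)\tau^\psi$ by their averages over balls of radius $t$. By the gradient bound following (F5), the error is at most $C\eps^\alpha\tau_t(x')$. Since $\tau\ge0$, these averages are bounded pointwise by $C\tau_t$ and $C\eps^\alpha\tau_t$ respectively. Hence (F5) bounds $\|\tau_t\|_{L^p(\B^{d-1})}$ by the right-hand side of \eqref{eq:absorb}. As $\tau_t(x')\le C|x'|^{-d}$ for $|x'|\ge1$, the claim follows.

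\textbf{Step 3.} Define $1/p_k:=1-k/(4(d-1))$ for $0\le k\le2(d-1)$, so that the last exponent is $2$. Choose $\eps$ so small that $C(d,M,p_k)\eps^\alpha\le1/2$ for all $k\ge1$. Suppose that on some ball $D$ the measure $\tau$ is finite (for $k=0$) or belongs to $L^{p_k}$. Young's inequality gives $\mathcal R\in L^{p_{k+1}}(\B^{d-1})$. Since $\|\tau_t\|_{L^{p_{k+1}}}$ is finite, \eqref{eq:absorb} bounds it uniformly in $t$. Letting $t\downarrow0$, we find that $\tau\in L^{p_{k+1}}$ on a smaller ball. After finitely many steps, $\tau\in L^2$ near $0$.
\end{proof}

\subsection{Kinks}

\begin{proposition}\label{prop:kink}
If $\Gamma\in\mathcal K$ is not linear, there is $\eps=\eps(\Gamma)>0$ such that $E$ has no $(\Gamma,\eps)$-portion.
\end{proposition}

\begin{proof}
The set $P:=\{u:\Gamma(u+y)=\Gamma(u)+\Gamma(y)\text{ for all }y\}$ is a proper linear subspace of $\R^{d-1}$. The graph $S$ of $\Gamma$ over $P$ is a linear subspace of $\R^d$ of dimension at most $d-2$. The epigraph of $\Gamma$ is the orthogonal product of $S$ with a cone, so that $e:=\nu_\Gamma$ is orthogonal to $S$.

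Assume \eqref{eq:portion}. Let $z$ and $z+\rho u$, with $|u|=1$ and $\rho>0$, be two points of $E'$ close enough to $0$. Three applications of \eqref{eq:portion} give
\[
|\Gamma(u+y)-\Gamma(u)-\Gamma(y)|\le2\eps(1+|y|)\le4\sqrt\eps\qquad\text{for }|y|\le\eps^{-1/2}.
\]
By compactness, $u$ is as close to $P$ as we wish if $\eps$ is small. We may thus choose $\eps$ so that, in a neighborhood $O_1$ of $0$, each chord $x-y$ of $E$ is within distance $|x-y|/10$ of $S$. By \eqref{eq:nuclose}, we may also require that $|\nu-e|\le1/10$ on $E\cap O_1$.

It follows that $E\cap O_1$ is a Lipschitz graph over a bounded subset of $S$, so that (F3) applies in $O_1$. We integrate by parts in \eqref{eq:bar}, using $\sigma(E\cap O_1)=0$ and Lemma \ref{lem:regular}, and we get
\begin{equation}\label{eq:current}
\int_E\partial_\nu\phi\di\mu=\int_E\phi\di m\qquad\text{for all }\phi\in\cC_c^\infty(O_1).
\end{equation}
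Since $e\perp S$, the set $E\cap O_1$ also lies in $\{x\cdot e=G(x)\}$ for some $\frac19$-Lipschitz function $G$ which is constant in the direction $e$. Let $G_t$ be a mollification of $G$ with $|G_t-G|\le t$, and put $\phi_t:=t\arctan((x\cdot e-G_t)/t)$. Then $\phi_t\to0$ uniformly, while $\partial_\nu\phi_t\ge1/4$ on $E\cap O_1$. Testing \eqref{eq:current} with $\psi\phi_t$, for $0\le\psi\in\cC_c^\infty(O_1)$, yields $\mu(E\cap O_1)=0$. Then $m=0$ by \eqref{eq:current}. By (F3) and (F2), $h$ is bounded near $0$, and $\mu=h\sigma$ there. This contradicts $0\in E$.
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem \ref{th:reg}]
For $\Gamma\in\mathcal K$, let $\eps(\Gamma)$ be given by Proposition \ref{prop:flat} or \ref{prop:kink}. Cover $\mathcal K$ by finitely many balls with centers $\Gamma_i$ and radii $\eps(\Gamma_i)/2$. By \eqref{eq:hadamard}, the closed sets
\[
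\{z:\ |\gamma(z+y)-\gamma(z)-\Gamma_i(y)|\le\eps(\Gamma_i)|y|\text{ for all }|y|\le1/k\}
\]
cover $E'$ as $i$ and $k\in\mathbb N$ vary. If $E'$ were not empty, Baire's theorem would place a non-empty relatively open subset of $E'$ in one of them. This would be a $(\Gamma_i,\eps(\Gamma_i))$-portion. Hence $E=\emptyset$, and Lemma \ref{lem:regular} concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:1}]
\textbf{Step 1.} A solution spends no time on $\partial\Omega$. Indeed, for almost every $t$, the process $\ell$ is almost surely differentiable at $t$. On the event $\{X_t\in\partial\Omega\}$, the exterior cone condition and Blumenthal's zero-one law provide arbitrarily small $s>0$ such that $X_t+W_{t+s}-W_t$ is at distance at least $\sqrt s$ from $\bar\Omega$. For these $s$ we have $\ell_{t+s}-\ell_t\ge\sqrt s$. Hence the event is negligible for almost every $t$.

\textbf{Step 2.} Fix $\lambda>0$ and $f\in\cC^\infty(\R^d)$, and set $w:=(\lambda-\frac12\Delta_N)^{-1}f$. By (F4), $w$ is continuous on $\bar\Omega$, and it is smooth in $\Omega$. Define
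\[
\mathcal M_t:=w(X_t)-\int_0^t(\lambda w-f)(X_s)\di s .
\]
Choose $r>0$ so that each ball $\B^d_{3r}(x)$, $x\in\bar\Omega$, lies in $\Omega$ or in a chart. We claim that if $X$ starts from $x_0\in\Omega\cap\B^d_r(x)$, then $\mathcal M$ stopped at the exit time $T$ of $\B^d_r(x)$ is a martingale.

Only the case of a chart needs a proof. Let $T'$ be the exit time of $\B^d_{2r}(x)$. By It\^o's formula for $e^{x_d}$ and \eqref{eq:nud}, both $T'$ and $\ell_{T'}$ are integrable. The measures $\frac12\E\int_0^{T'}\delta_{X_s}\di s$ and $\mu:=\E\int_0^{T'}\delta_{X_s}\di\ell_s$ satisfy \eqref{eq:bar} in $\B^d_{2r}(x)\setminus\{x_0\}$, again by It\^o's formula. The first one has a density $h$ there, by Step 1 and Weyl's lemma. By Theorem \ref{th:reg}, $\mu$ has a bounded density on the closure of $\B^d_r(x)$. Then (F1) gives
\[
\E\int_0^T|\partial_\nu w_t(X_s)|\di\ell_s\to0\qquad\text{as }t\downarrow0 .
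\]
Moreover $w_t\to w$ and $\frac12\Delta w_t\to\lambda w-f$ uniformly. The claim follows from It\^o's formula for $w_t$.

\textbf{Step 3.} Let $X$ be any solution. Set $S_0:=0$ and $S_{k+1}:=\inf\{t>S_k:|X_t-X_{S_k}|\ge r\}\wedge(S_k+1)$. By Step 1, there are arbitrarily small $s>0$ such that $X_{S_k+s}\in\Omega$ almost surely. Conditioning at time $S_k+s$, applying Step 2 and letting $s\downarrow0$, we see that $\mathcal M_{t\wedge S_{k+1}}-\mathcal M_{t\wedge S_k}$ is a martingale. Since $S_k\to\infty$ and $\mathcal M$ is bounded on bounded time intervals, $\mathcal M$ is a martingale. Therefore
\[
\E\Big[\int_0^\infty e^{-\lambda s}f(X_{t+s})\di s\,\Big|\,\mathcal F_t\Big]=w(X_t).
\]
Inverting the Laplace transform shows that $X$ is a Markov process with semigroup $e^{t\Delta_N/2}$.
\end{proof}

\section{A periodic boundary which amplifies drifts}\label{sec:cell}

In this section we build the surface announced in the introduction. Functions on $\R^2$ are $2\pi\mathbb Z^2$-periodic, and $\av{\cdot}$ denotes the mean value. We fix an integer $B\ge2$.

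\subsection{The cell problem}
Let $g$ be smooth. For a smooth $f$, let $\tilde f$ be the bounded harmonic function in $\{x_3>g\}$ equal to $f(x')$ at $(x',g(x'))$, and set $\Lambda_gf:=-(-\nabla g,1)\cdot\nabla\tilde f$. We recall the standard properties of this Dirichlet-to-Neumann operator, see e.g.\ \cite{Lannes}. It is a symmetric elliptic pseudodifferential operator of order one, with principal symbol
\begin{equation}\label{eq:symbol}
\sqrt{(1+|\nabla g|^2)|\xi|^2-(\nabla g\cdot\xi)^2}.
\end{equation}
It depends smoothly on $g$ as an operator $H^{k+1}\to H^k$, and $\av{f\Lambda_gf}\ge c(g)\|f\|_{\dot H^{1/2}}^2$.

Let $a$ be a smooth vector field on $\R^2$ with $a\cdot\nabla g=0$. We consider the direction of reflection $(a-\nabla g,1)$, which is the normal plus a drift along the level curves. We have
\[
(a-\nabla g,1)\cdot\nabla\tilde f=-\Lambda_gf+a\cdot\nabla f .
\]
The operator on the right is elliptic, and it has index zero, as one sees by replacing $a$ with $sa$, $s\in[0,1]$. By the maximum principle and Hopf's lemma, its kernel consists of the constants and its range does not contain $1$. Hence there is a unique smooth $h$ such that
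\begin{equation}\label{eq:inv}
\Lambda_gh+\dv(ha)=0,\qquad\av h=1 ,
\end{equation}
and it depends smoothly on $(g,a)$. By the Fredholm alternative, each smooth $\kappa$ has a \emph{corrector}: a bounded periodic harmonic function $\chi$ in $\{x_3>g\}$, smooth up to the boundary, with
\begin{equation}\label{eq:corrector}
(a-\nabla g,1)\cdot\nabla\chi=\kappa-\av{h\kappa}\ \text{ on }\{x_3=g\},\qquad|\nabla\chi|\le Ce^{-x_3}.
\end{equation}
We define the \emph{effective drift} of $(g,a)$ as
\[
\bar a:=\av{h\,(a-\nabla g)} .
\]

\subsection{A second-order gain}

\begin{lemma}\label{lem:gain}
There is a pair $(g,a)$ as above such that $|a|=B$, $h>0$, $\nabla g\ne0$ almost everywhere, and $|\bar a|>B$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} Let $g_0(x_1)$ be smooth, with finitely many critical points in a period, and with $g_0'=2$ on an open interval $I$. We bend its level curves. For a smooth $\eta$ and small $\eps$, set
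\[
u_\eps:=x_1-\eps\eta,\qquad g_\eps:=g_0(u_\eps),\qquad a_\eps:=B\,\frac{(\eps\partial_2\eta,\ 1-\eps\partial_1\eta)}{|\nabla u_\eps|}.
\]
Then $|a_\eps|=B$, $a_\eps\cdot\nabla g_\eps=0$, and $\nabla g_\eps\ne0$ almost everywhere. With $\theta:=\partial_2\eta$,
\[
a_\eps=B\Big(\eps\theta+O(\eps^2),\ 1-\frac{\eps^2\theta^2}2+O(\eps^3)\Big),\qquad\partial_2g_\eps=-\eps g_0'\theta+O(\eps^2).
\]
For $\eps=0$, the solution of \eqref{eq:inv} is $1$. Thus $h_\eps=1+\eps H+O(\eps^2)$ is positive for small $\eps$. Since $\Lambda_g1=0$ for every $g$, differentiating \eqref{eq:inv} gives
\begin{equation}\label{eq:H}
(\Lambda_{g_0}+B\partial_2)H=-B\partial_1\theta,\qquad\av H=0 .
\end{equation}
Using $\av{h_\eps}=1$ and $\av{\partial_2g_\eps}=0$, we obtain
\begin{equation}\label{eq:expansion}
\bar a_\eps\cdot e_2=B+\eps^2\Big\langle g_0'H\theta-\frac B2\theta^2\Big\rangle+O(\eps^3).
\end{equation}

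\textbf{Step 2.} We choose $\eta$ so that the coefficient of $\eps^2$ is positive. Let $\rho(x_1)\not\equiv0$ be smooth and supported in $I$ modulo $2\pi$. For a large integer $n$, take
\[
\varphi:=x_2-2Bx_1,\qquad\eta:=n^{-1}\rho\sin(n\varphi),\qquad\text{so that}\quad\theta=\rho\cos(n\varphi).
\]
For $\nabla g=(2,0)$ and $\xi=(-2B,1)$, the symbol \eqref{eq:symbol} equals $\sqrt{4B^2+5}$. Therefore, with errors in $L^2$,
\[
(\Lambda_{g_0}+B\partial_2)(\rho e^{in\varphi})=n\big(\sqrt{4B^2+5}+iB\big)\rho e^{in\varphi}+O(1),\qquad
-B\partial_1\theta=\re\big(2iB^2n\rho e^{in\varphi}\big)+O(1).
\]
Set
\[
\zeta:=\frac{2iB^2}{\sqrt{4B^2+5}+iB},\qquad\re\zeta=\frac{2B^3}{5(B^2+1)},\qquad R:=H-\re(\zeta\rho e^{in\varphi}).
\]
By \eqref{eq:H}, $(\Lambda_{g_0}+B\partial_2)R$ is bounded in $L^2$. Since the operator commutes with translations in $x_2$, the function $R$ contains only the frequencies $\pm n$ in that variable. Hence
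\[
cn\|R\|_{L^2}^2\le\av{R\Lambda_{g_0}R}=\av{R(\Lambda_{g_0}+B\partial_2)R}\le C\|R\|_{L^2},
\]
and $R\to0$ in $L^2$. It follows that, as $n\to\infty$,
\[
\Big\langle g_0'H\theta-\frac B2\theta^2\Big\rangle\longrightarrow\frac12\Big(2\re\zeta-\frac B2\Big)\av{\rho^2}=\frac{B(3B^2-5)}{20(B^2+1)}\av{\rho^2}>0 .
\]
We fix $n$ large, and then $\eps$ small in \eqref{eq:expansion}.
\end{proof}

\subsection{Terraces}
We now cut the previous surface into terraces, so that the drift acts on horizontal faces only.

\begin{proposition}\label{prop:cell}
There is a pair $(g,a)$ such that $\nabla g=0$ in a neighborhood of $\supp a$, $|a|\le B$, $h>0$, and $|\bar a|>B$.
\end{proposition}

\begin{proof}
Start from $(g,a,h)$ given by Lemma \ref{lem:gain}. Choose $s\in(0,1)$ with $s|\bar a|>B$, and put $h_*:=1-s+sh$. Choose a smooth $1$-periodic function $\kappa\ge0$ on $\R$, with mean $s$ and vanishing on some interval, whose maximum is so close to $s$ that
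\begin{equation}\label{eq:room}
(\max\kappa)\,h<h_*\qquad\text{everywhere}.
\end{equation}
Let $\Theta$ be smooth on $\R$, with $\Theta(t+1)=\Theta(t)+1$ and $\Theta'=0$ near $\supp\kappa$. For integers $j\ge1$, define
\[
g_j:=j^{-1}\Theta(jg),\qquad J_j:=\kappa(jg)\,ha .
\]
Then $\nabla g_j=0$ near $\supp J_j$, and $g_j\to g$ uniformly with bounded gradients. Since $a\cdot\nabla g=0$, the functions $\dv J_j=\kappa(jg)\dv(ha)$ are uniformly bounded. Since $\nabla g\ne0$ almost everywhere, $\kappa(jg)\rightharpoonup s$ weakly-$*$ in $L^\infty$, by the coarea formula.

Let $h_j$ solve $\Lambda_{g_j}h_j=-\dv J_j$ with $\av{h_j}=1$. Its harmonic extension $\tilde h_j$ solves a Neumann problem with uniformly bounded data in a uniformly Lipschitz domain. Hence the energies of the $\tilde h_j$ are bounded, and the $h_j$ are bounded in a H\"older space by the De Giorgi--Nash--Moser estimates. For smooth periodic $\phi$ vanishing for large $x_3$, we have, over one period,
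\[
\int_{\{x_3>g_j\}}\nabla\tilde h_j\cdot\nabla\phi=-\int\kappa(jg)\dv(ha)\,\phi(x',g_j(x'))\di x' .
\]
Passing to the limit, any uniform limit point $h_\infty$ of $(h_j)$ satisfies $\Lambda_gh_\infty=-s\dv(ha)$ and $\av{h_\infty}=1$. Thus $h_j\to h_*$ uniformly.

For large $j$, the field $a_j:=J_j/h_j$ is smooth, and $|a_j|\le B$ by \eqref{eq:room}. The positive function $h_j$ solves \eqref{eq:inv} for $(g_j,a_j)$. Finally,
\[
\bar a_j=\av{J_j-h_j\nabla g_j}\longrightarrow\av{sha-h_*\nabla g}=s\bar a .
\]
The pair $(g_j,a_j)$ has the required properties for large $j$.
\end{proof}

From now on, $(g,A)$ denotes the pair of Proposition \ref{prop:cell}, with density $h$ and effective drift $\bar A$. For $s\in[0,1]$, set
\[
h_s:=1-s+sh,\qquad A_s:=shA/h_s .
\]
Then $|A_s|\le B$, the function $h_s$ solves \eqref{eq:inv} for $(g,A_s)$, and the effective drift of this pair is $s\bar A$. The function $g$ is not constant, because $|\bar A|>B$. We can thus fix a smooth periodic function $0\le\omega\le1$, equal to $1$ on $\{\nabla g=0\}$ but not identically, and we have
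\begin{equation}\label{eq:q}
q:=\max_{0\le s\le1}\av{h_s\omega}\in(0,1).
\end{equation}
For $d>3$, we regard all these objects as defined on $\R^{d-1}$ and independent of the additional variables, and we complete the vectors by zeros.

\section{Non-uniqueness in Lipschitz domains}\label{sec:nonunique}

This section contains the proofs of Theorems \ref{th:3} and \ref{th:2}. We fix the initial law, an integer $B\ge2$ which bounds the field $a$ of Theorem \ref{th:3}, and the corresponding objects from Section \ref{sec:cell}. We set $M:=\|\nabla g\|_\infty+1$.

\subsection{Stages}

\begin{definition}
A \emph{stage} is a triple $(\gamma,U,a)$ where $U\Subset\B^{d-1}$ is open, $\gamma\in\cC_c^\infty(\B^{d-1})$, $a\in\cC_c^\infty(U;\R^{d-1})$, and
\[
|\gamma|<1,\qquad|\nabla\gamma|\le M,\qquad\nabla\gamma=0\text{ on }U,\qquad|a|\le B .
\]
\end{definition}

For $\iota\in\{0,1\}$, let $V^\iota$ be the field on $\partial\Omega_\gamma$ equal to $(\iota a-\nabla\gamma,1)$ in $Z$ and to $\nu$ elsewhere. It is smooth and points strictly into the smooth domain $\Omega_\gamma$. By \cite{LS}, the equation
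\begin{equation}\label{eq:oblique}
X=X_0+W+K,\qquad K_t=\int_0^tV^\iota(X_s)\di\ell_s,
\end{equation}
with $X\in\bar\Omega_\gamma$ and $\mathrm d\ell$ carried by $\{X\in\partial\Omega_\gamma\}$, has a unique solution. We denote by $P^\iota$ the law of $(X,W,\ell)$, and we define a measure on $\B^{d-1}$ by
\[
\mu^\iota(f):=\E\int_0^\infty e^{-t}f(X_t')1_Z(X_t)\di\ell_t .
\]

Take a smooth function which equals $x_d$ on $\B^{d-1}\times[-1,1]$ and has positive inner normal derivative on $\partial\Omega_0$. Its derivative along $V^\iota$ is bounded below by a positive constant. It\^o's formula gives the first of the bounds
\begin{equation}\label{eq:apriori}
\E\,\ell_t^2\le C(1+t^2),\qquad\E\int_0^t1_{\{|X_s\cdot e_d-b|\le r\}}\di s\le C(1+t)\,r\quad(b\in\R,\ r>0).
\end{equation}
The second follows from the first and from It\^o's formula for $F(x_d)$, where $F''\ge1_{[b-r,b+r]}$ and $|F'|\le2r$. The constants do not depend on the stage.

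We will pass to the limit in \eqref{eq:oblique} several times, always in the following way. Suppose that solutions with uniformly bounded fields converge in law, and that the functions $\gamma$ converge uniformly. In the limit, $W$ is a Brownian motion for the filtration of $(X,W,\ell)$, the process $X$ stays in the closure of the limit domain, and $\mathrm d\ell$ is carried by the boundary times. The process $K:=X-X_0-W$ satisfies $|\mathrm dK|\le C\di\ell$. For continuous $\psi$, the Stieltjes integrals $\int\psi(X)\di K$ and $\int\psi(X)\di\ell$ converge jointly with the processes. Consequently, if a coordinate of the fields converges locally uniformly to a continuous function in some open set, then the corresponding coordinate of \eqref{eq:oblique} passes to the limit in that set. Finally, by \eqref{eq:apriori}, the numbers $\mu^\iota(f)$ converge for every $f\in\cC_c(\B^{d-1})$.

\subsection{Replacement}

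\begin{proposition}\label{prop:replace}
Let $(\gamma,U,a)$ be a stage, and let $f\in\cC_c(\B^{d-1})$ satisfy $f\ge1_U$. There are stages $(\gamma_k,U_k,a_k)$ and functions $f_k\in\cC_c(\B^{d-1})$ with $f_k\ge1_{U_k}$ such that, for $\iota=0,1$:
\begin{enumerate}
\item $\bar U_k\subset U$, $\gamma_k=\gamma$ outside $U$, and $\gamma_k\to\gamma$ uniformly;
\item $P^\iota_k\to P^\iota$ weakly;
\item $\limsup\mu_k^\iota(f_k)\le q\,\mu^\iota(f)$ and $\limsup\int f_k\le q\int f$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Step 1.} We define the new stages. Consider the open cubes $Q$ of a grid of side $\delta$ in $\R^{d-1}$ whose closures meet $\supp a$. For small $\delta$, these closures lie in $U$, and $\gamma$ equals a constant $b_Q$ near $\bar Q$. Since $|\bar A|>B$, the value of $a$ at the center of $Q$ can be written as $s_QR_Q\bar A$, with $s_Q\in[0,1]$ and $R_Q$ orthogonal. Let $a^\delta$ be equal to this value on each $Q$ and to $0$ elsewhere. Then $a^\delta\to a$ uniformly outside the faces of the cubes as $\delta\to0$.

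For large $j$, take cutoffs $\beta_Q,\tilde\beta_Q\in\cC_c^\infty(Q;[0,1])$ which equal $1$ at distance more than $j^{-1/2}$ from $\partial Q$. We require that $|\nabla\beta_Q|\le Cj^{1/2}$ and that $\beta_Q=1$ near $\supp\tilde\beta_Q$. With $y_Q:=jR_Q^Tx'$, set
\[
\gamma_j:=\gamma+\sum_Q\beta_Q\,j^{-1}g(y_Q),\qquad
a_j:=\sum_Q\tilde\beta_Q\,R_QA_{s_Q}(y_Q),\qquad
f_j:=\sum_Q\beta_Q\,\omega(y_Q).
\]
Let $U_j$ be the union over $Q$ of the interiors of the sets $\{\beta_Q=1,\ \nabla g(y_Q)=0\}$. For large $j$, the triple $(\gamma_j,U_j,a_j)$ is a stage, $f_j\ge1_{U_j}$, and (1) holds as $j\to\infty$.

\textbf{Step 2.} We prove tightness. Let $\Phi$ be a smooth function vanishing on $\partial\Omega_\gamma$, with positive inner normal derivative, and equal to $x_d-\gamma(x')$ on $\B^{d-1}\times[-1,1]$. The modifications take place where $\nabla\gamma=0$. Hence on $\partial\Omega_{\gamma_j}$ we have $|\Phi|\le C/j$ and $V_j^\iota\cdot\nabla\Phi\ge c>0$. We apply It\^o's formula between the first and the last boundary times in $[s,t]$, and obtain
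\begin{equation}\label{eq:tight}
c\,(\ell_t-\ell_s)\le\frac Cj+C(t-s)+\operatorname*{osc}_{[s,t]}\int\nabla\Phi(X)\cdot\mathrm dW .
\end{equation}
So the laws $P_j^\iota$ are tight. We pass to a subsequence along which they converge, for both values of $\iota$, to laws $P_\delta^\iota$, with associated measures $\mu_\delta^\iota$. Under $P^\iota_\delta$, we have $\mathrm dK\cdot e_d=\mathrm d\ell$ in $Z$, and \eqref{eq:oblique} holds away from the closed cubes.

\textbf{Step 3.} We show that $\mu_\delta^\iota(\partial Q)=0$. Consider a face of $Q$, say in $\{x_1=b\}$, and set $\Pi:=\{x_1=b,\ x_d=b_Q\}$. On $\{x_d\ge b_Q\}$, the functions
\[
\Psi_r(x):=\frac r2\log\big((x_1-b)^2+(x_d-b_Q+r)^2\big)
\]
are harmonic and tend to $0$ locally uniformly as $r\downarrow0$. Moreover $|\nabla\Psi_r|\le1$, and $\nabla\Psi_r\to1_\Pi\,e_d$ pointwise. Let $\psi\ge0$ be a cutoff equal to $1$ near $\bar Q\times\{b_Q\}$, supported where $\Omega_\gamma$ coincides with $\{x_d>b_Q\}$, and independent of $x_d$ near $\{x_d=b_Q\}$. Then $\Delta(\psi\Psi_r)\to0$ boundedly. It\^o's formula for $\psi\Psi_r$ gives in the limit
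\[
0=\E\int_0^t(\psi1_\Pi)(X)\,e_d\cdot\mathrm dK=\E\int_0^t(\psi1_\Pi)(X)\di\ell .
\]

\textbf{Step 4.} We identify the limit inside a cube $Q$. Put $s:=\iota s_Q$. Let $\kappa$ be smooth and periodic, let $\chi$ be its corrector \eqref{eq:corrector} for $(g,A_s)$, and set $\chi_j(x):=j^{-1}\chi(y_Q,j(x_d-b_Q))$. Let $\psi\in\cC_c^\infty(Q\times(-2,2))$. For large $j$, the cutoffs of Step 1 equal $1$ on $\supp\psi$. There, $\chi_j$ is harmonic in $\Omega_{\gamma_j}$, and
\[
V_j^\iota\cdot\nabla\chi_j=\kappa(y_Q)-\av{h_s\kappa}\ \text{ on }\partial\Omega_{\gamma_j},\qquad|\chi_j|\le C/j,\qquad|\nabla\chi_j|\le C\min(1,e^{-j(x_d-b_Q)}).
\]
We apply It\^o's formula to $\psi\chi_j$. By \eqref{eq:apriori}, the terms containing $\chi_j$ tend to $0$, and so do the $\mathrm dt$ and $\mathrm dW$ integrals containing $\nabla\chi_j$. What remains is that, under $P_j^\iota$,
\begin{equation}\label{eq:hom}
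\E\left|\int_0^t\psi(X)\Big(\kappa(jR_Q^TX')-\av{h_s\kappa}\Big)\di\ell\right|\le o(1)(1+t)\qquad\text{as }j\to\infty .
\end{equation}

Take first for $\kappa$ the coordinates of $R_Q(A_s-\nabla g)$, whose weighted mean is $sR_Q\bar A=\iota a^\delta$. Together with Steps 2 and 3, this shows that $P_\delta^\iota$ solves \eqref{eq:oblique} in $\Omega_\gamma$, with $a^\delta$ in place of $a$.

Take next $\kappa=\omega$, and let $\psi$ increase to $1$ on $Q\times\{b_Q\}$. By \eqref{eq:hom}, \eqref{eq:q} and Step 3,
\begin{equation}\label{eq:decay}
\limsup_{j}\mu_j^\iota(f_j)\le q\sum_Q\mu_\delta^\iota(Q)\le q\,\mu_\delta^\iota(f).
\end{equation}
Similarly, $\lim_j\int f_j=\av\omega\sum_Q|Q|\le q\int f$.

\textbf{Step 5.} We let $\delta\to0$. The laws $P_\delta^\iota$ satisfy \eqref{eq:tight} without the term $C/j$, so they are tight. By Step 3 and the convergence of $a^\delta$, each limit point solves \eqref{eq:oblique} for $(\gamma,U,a)$. By uniqueness, $P_\delta^\iota\to P^\iota$, and thus $\mu_\delta^\iota(f)\to\mu^\iota(f)$. In view of \eqref{eq:decay}, a diagonal choice of $(\delta,j)$ gives (1), (2) and (3).
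\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem \ref{th:3}]
Start from the stage $(0,U_0,a)$, where $\supp a\subset U_0\Subset\B^{d-1}$, and from a function $f_0\in\cC_c(\B^{d-1})$ with $f_0\ge1_{U_0}$. Under $P_0^\iota$, the process $X$ has the law of $Y^\iota$. Let $C_0$ be larger than $\mu_0^0(f_0)$, $\mu_0^1(f_0)$ and $\int f_0$. Applying Proposition \ref{prop:replace} repeatedly, we obtain stages $(\gamma_n,U_n,a_n)$ and functions $f_n\ge1_{U_n}$ such that:
\begin{itemize}
\item $\bar U_{n+1}\subset U_n$, $\gamma_{n+1}=\gamma_n$ outside $U_n$, and $|\gamma_{n+1}-\gamma_n|\le2^{-n-1}\eps$;
\item $P^\iota_{n+1}$ and $P^\iota_n$ are within Prokhorov distance $2^{-n-1}\eps$;
\item $\int f_n<C_0q^n$, and $\mu_n^\iota(f_m)<C_0q^m$ for all $m\le n$.
\end{itemize}
In the last item, the case $m=n$ comes from (3), and the finitely many cases $m<n$ are preserved thanks to (2).

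The functions $\gamma_n$ converge uniformly to an $M$-Lipschitz function $\gamma$ with $|\gamma|\le\eps$. The compact set $E':=\bigcap_n\bar U_n=\bigcap_nU_n$ satisfies $1_{E'}\le f_n$ for all $n$, so it is Lebesgue null. Outside $\bar U_n$, we have $\gamma_m=\gamma_n$ and $a_m=0$ for all $m\ge n$. Hence $\gamma$ is smooth outside $E'$.

For each $\iota$, the sequence $(P_n^\iota)$ is Cauchy, so it converges to the law of a triple $(X^\iota,W,\ell)$. The law of $X^\iota$ is within distance $\eps$ of that of $Y^\iota$. The associated measure satisfies $\mu^\iota(E')\le\mu^\iota(f_m)\le C_0q^m$ for every $m$. Therefore neither $\mathrm d\ell$ nor $\mathrm dK$ charges the times spent on the graph of $\gamma$ over $E'$. Near any other boundary point, the fields $V_n^\iota$ are eventually equal to one and the same smooth field $V=|V|\nu$. It follows that $K=\int\nu(X^\iota)|V(X^\iota)|\di\ell$. This is \eqref{eq:sk}, with boundary process $\int|V(X^\iota)|\di\ell$.
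\end{proof}

\begin{proof}[Proof of Theorem \ref{th:2}]
Let the initial law be uniform on a ball $D\subset\Omega_0\setminus\bar Z$, and let $a=\nabla\phi_0$ with $0\not\equiv\phi_0\in\cC_c^\infty(\B^{d-1})$. Multiply $\phi_0$ by a cutoff in $x_d$, equal to $1$ near $0$, to get $\phi\in\cC_c^\infty(Z)$. By It\^o's formula,
\[
\E\Big[\phi(Y_t^\iota)-\phi(Y_0^\iota)-\frac12\int_0^t\Delta\phi(Y_s^\iota)\di s\Big]=\iota\,\E\int_0^t|\nabla\phi(Y_s^\iota)|^2\di\ell_s .
\]
For $\iota=1$ the right-hand side is positive for some $t$. Otherwise $Y^1$ would be the normally reflected Brownian motion of the smooth domain $\Omega_0$, and its boundary process would not charge an open part of the boundary, which is false. Hence $Y^0$ and $Y^1$ have different laws.

Apply Theorem \ref{th:3} with $\eps$ less than half the distance between these laws. Let $\Omega:=\Omega_\gamma$, and let $E$ be the graph of $\gamma$ over $E'$. Then $X^0$ and $X^1$ have different laws. Conditioning on the starting point, we obtain for almost every $x\in D$ two solutions starting from $x$, depending measurably on $x$ and not charging $E$. Their laws differ for $x$ in a set of positive measure.

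Now let $x_0\in\bar\Omega$. Run the diffusion of (F4) from $x_0$ until time $1$. It does not charge $E$, and its law at time $1$ has a positive density. If $X_1\in D$, continue with the solution of index $\iota$ starting from $X_1$. Otherwise, continue with the same diffusion. The two processes obtained for $\iota=0$ and $\iota=1$ solve \eqref{eq:sk}, do not charge $E$, and have different laws.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BQWZ} M.~Belkin, Q.~Que, Y.~Wang and X.~Zhou. Toward understanding complex spaces: graph Laplacians on manifolds with singularities and boundaries. COLT 2012. arXiv:1211.6727.

\bibitem{GTS} N.~Garc\'ia Trillos and D.~Slep\v cev. A variational approach to the consistency of spectral clustering. \emph{Appl. Comput. Harmon. Anal.} 45 (2018), 239--281.

\bibitem{PT} S.~Pal and D.~Tewodrose. Manifolds with kinks and the asymptotic behavior of the graph Laplacian operator with Gaussian kernel. arXiv:2507.07751.

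\bibitem{SV} D.~W.~Stroock and S.~R.~S.~Varadhan. Diffusion processes with boundary conditions. \emph{Comm. Pure Appl. Math.} 24 (1971), 147--225.

\bibitem{BH1} R.~F.~Bass and P.~Hsu. The semimartingale structure of reflecting Brownian motion. \emph{Proc. Amer. Math. Soc.} 108 (1990), 1007--1010.

\bibitem{BH2} R.~F.~Bass and P.~Hsu. Some potential theory for reflecting Brownian motion in H\"older and Lipschitz domains. \emph{Ann. Probab.} 19 (1991), 486--508.

\bibitem{FT} M.~Fukushima and M.~Tomisaki. Construction and decomposition of reflecting diffusions on Lipschitz domains with H\"older cusps. \emph{Probab. Theory Related Fields} 106 (1996), 521--557.

\bibitem{Tanaka} H.~Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. \emph{Hiroshima Math. J.} 9 (1979), 163--177.

\bibitem{LS} P.-L.~Lions and A.-S.~Sznitman. Stochastic differential equations with reflecting boundary conditions. \emph{Comm. Pure Appl. Math.} 37 (1984), 511--537.

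\bibitem{Saisho} Y.~Saisho. Stochastic differential equations for multi-dimensional domain with reflecting boundary. \emph{Probab. Theory Related Fields} 74 (1987), 455--477.

\bibitem{BBC} R.~F.~Bass, K.~Burdzy and Z.-Q.~Chen. Uniqueness for reflecting Brownian motion in lip domains. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 41 (2005), 197--235.

\bibitem{BB} R.~F.~Bass and K.~Burdzy. On pathwise uniqueness for reflecting Brownian motion in $C^{1+\gamma}$ domains. \emph{Ann. Probab.} 36 (2008), 2311--2331.

\bibitem{Bass} R.~F.~Bass. Uniqueness for the Skorokhod equation with normal reflection in Lipschitz domains. \emph{Electron. J. Probab.} 1 (1996), no.~11.

\bibitem{Nad} N.~Nadirashvili. Nonuniqueness in the martingale problem and the Dirichlet problem for uniformly elliptic operators. \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.} 24 (1997), 537--549.

\bibitem{Saf} M.~V.~Safonov. Nonuniqueness for second-order elliptic equations with measurable coefficients. \emph{SIAM J. Math. Anal.} 30 (1999), 879--895.

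\bibitem{Wolff} T.~Wolff. Counterexamples with harmonic gradients in $\R^3$. In \emph{Essays on Fourier analysis in honor of Elias M. Stein}, Princeton University Press, 1995, 321--384.

\bibitem{FS} E.~B.~Fabes and D.~W.~Stroock. The $L^p$-integrability of Green's functions and fundamental solutions for elliptic and parabolic equations. \emph{Duke Math. J.} 51 (1984), 997--1016.

\bibitem{DPR} G.~De Philippis and F.~Rindler. On the structure of $\mathcal A$-free measures and applications. \emph{Ann. of Math.} 184 (2016), 1017--1039.

\bibitem{JK} D.~Jerison and C.~Kenig. The Neumann problem on Lipschitz domains. \emph{Bull. Amer. Math. Soc.} 4 (1981), 203--207.

\bibitem{GT} D.~Gilbarg and N.~S.~Trudinger. \emph{Elliptic partial differential equations of second order}. Springer, 2001.

\bibitem{HKM} J.~Heinonen, T.~Kilpel\"ainen and O.~Martio. \emph{Nonlinear potential theory of degenerate elliptic equations}. Dover, 2006.

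\bibitem{LSW} W.~Littman, G.~Stampacchia and H.~F.~Weinberger. Regular points for elliptic equations with discontinuous coefficients. \emph{Ann. Scuola Norm. Sup. Pisa} 17 (1963), 43--77.

\bibitem{CMM} R.~R.~Coifman, A.~McIntosh and Y.~Meyer. L'int\'egrale de Cauchy d\'efinit un op\'erateur born\'e sur $L^2$ pour les courbes lipschitziennes. \emph{Ann. of Math.} 116 (1982), 361--387.

\bibitem{Lannes} D.~Lannes. \emph{The water waves problem: mathematical analysis and asymptotics}. American Mathematical Society, 2013.

\end{thebibliography}

\end{document}
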